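\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hf}{\widehat f}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{\bf Mean Shift in Euclidean and Directional Product Spaces: An Exact Kernel Condition for Ascent and Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a product of Euclidean spaces and spheres, the simultaneous mean shift algorithm is known to increase the density estimate when the product of the kernel profiles is jointly convex, and to converge when it starts near an isolated mode. We replace joint convexity by an explicit inequality on each profile, called admissibility. For light-tailed kernels on two or more factors, admissibility is necessary and sufficient for ascent. For admissible analytic kernels and almost every sample whose size exceeds twice the dimension, the algorithm converges linearly from every initial point, and its limit is a local mode from almost every initial point. Conversely, once there are enough factors, every inadmissible kernel traps the algorithm in a cycle for an open set of samples and initial points. For compactly supported kernels, two factors are enough.
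\end{abstract}

\noindent{\it Keywords:} Mean shift, Product kernel, Directional data, Global convergence, Iteratively reweighted least squares.

\section{Introduction}

Many data sets record a direction together with a distance, a time, or another direction. The sample space is then a product of spheres and Euclidean spaces. The local modes of a kernel density estimator (KDE) on this product summarize and cluster the data, and they are usually computed by the mean shift algorithm \citep{FH75,Cheng95,CM02}.

\citet{ZC21a} extended this algorithm to products of two such spaces, with a kernel $k_1(r_1)k_2(r_2)$ depending on the two scaled squared distances. Their Version~A moves both components at once, and their Version~B moves them in turn. Their Theorem~1 states that the density values do not decrease and that the increments tend to zero. For Version~B it requires each profile to be convex (the Weak Condition). For Version~A it requires the product to be jointly convex (the Strong Condition), which for two equal profiles forces log-convexity. The iterates are shown to converge near an isolated mode, and their Theorem~2 gives a local linear rate for small bandwidths and large samples. Convergence from almost every initial point is left open.

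This paper improves their Theorem~1 in both its hypothesis and its conclusion, for any number of factors, and shows that the new hypothesis is sharp.

{\bf Main Results}. Put $\psi=-\log k$. We call a profile $k$ \emph{admissible} on a sphere if $\psi$ is concave, and \emph{admissible} on a Euclidean space if the weaker inequality
\[
\psi(s)-\psi(r)\le 2\psi'(r)\,(s-\sqrt{rs})\qquad\text{for all } r,s\ge 0
\]
holds. A Euclidean admissible profile need not be convex.

$\bullet$ Both versions ascend when the profiles are admissible. For analytic profiles and almost every sample of size larger than twice the dimension, they converge linearly from every initial point, and to a nondegenerate local mode from almost every initial point. The bandwidths are arbitrary. For such profiles and samples, this answers the question left open by \citet{ZC21a}; see Theorem~\ref{thm:conv}.

$\bullet$ For two or more light-tailed profiles, Version~A ascends for all samples and bandwidths \emph{if and only if} every profile is admissible. On products of spheres we obtain the exact criterion with no tail assumption; see Theorem~\ref{thm:exact}.

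$\bullet$ Every inadmissible profile makes Version~A cycle on some finite power of its space, for an open set of samples and initial points. With two factors, such cycles occur for compactly supported kernels and for some analytic convex ones, so the Weak Condition does not suffice for Version~A; see Theorem~\ref{thm:cycle}.

{\bf Related Work}. For a radial kernel on $\R^D$ with a convex profile, \citet{LHW07} proved convergence when there are finitely many stationary points. \citet{YT20,YT23} removed this assumption for analytic kernels and for sufficiently smooth subanalytic kernels by means of the {\L}ojasiewicz inequality. \citet{ZC21a} suggested that approach for product spaces, and we follow it once ascent is established. Gaussian mixtures on $\R^D$ are now known to have finitely many stationary points; see \citet{AR26} and \citet{Okuno26}, who extend a theorem of Wang. A single sphere is treated by \citet{ZC21b}. These works do not cover the simultaneous update with a general product kernel, where each factor uses different weights.

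With the responsibilities of the observations frozen, the update in one factor is a step of iteratively reweighted least squares. Descent of that method is classically derived from concavity of $\psi$ \citep[see][]{AH15}. We go beyond concavity by using the surplus in the quadratic bound that also permits over-relaxation \citep{dLH80}. The infinitesimal form of our inequality corresponds to the threshold $p=3$ for local convergence of reweighted $\ell_p$ regression \citep{Osborne85}. Cycles caused by simultaneous updating are familiar from threshold networks \citep{GO80}. Our almost-everywhere arguments use the dimension count of \citet{Sontag02} and the saddle avoidance scheme of \citet{Lee19}; see \citet{MB25} for maps that are not local diffeomorphisms.

\subsection{Setup and Notation}

Let $\cS=\cS_1\times\dots\times\cS_m$. Each factor is either Euclidean, $\cS_j=\R^{D_j}$, or directional, $\cS_j=\Omega_{D_j}$, the unit sphere of $\R^{D_j+1}$. Here $D_j\ge1$ and $D=\sum_jD_j$. We set $\chi_j=1$ for a Euclidean factor and $\chi_j=0$ for a directional one. The sample is $Z_1,\dots,Z_n\in\cS$, and $Z_{ij}$ is the $j$th component of $Z_i$. Norms are those of the ambient Euclidean space, and gradients and Hessians are Riemannian. ``Almost every'' refers to Riemannian volume. The letters $c,C$ denote positive constants that may change from line to line.

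\section{Background}

\subsection{Kernel Density Estimator on $\cS$}

A \emph{profile} is a $C^1$ function $k_j:[0,\infty)\to(0,\infty)$ with $k_j'<0$, normalized by $k_j(0)=1$. On a Euclidean factor we also require $k_j(r)\to0$ as $r\to\infty$, which is true of every integrable kernel. Convexity is not assumed. Given bandwidths $h_j>0$, write
\[
\psi_j=-\log k_j,\qquad w_j=\psi_j'>0,\qquad K(r)=\prod_jk_j(r_j),\qquad r_j(z,Z)=\frac{\norm{z_j-Z_j}^2}{h_j^2}.
\]
Up to a constant that plays no role, the KDE is
\[
\hf(z)=\frac1n\sum_{i=1}^ne^{-\Phi(z,Z_i)},\qquad \Phi(z,Z)=\sum_{j=1}^m\psi_j\big(r_j(z,Z)\big).
\]
The Gaussian and von Mises kernels are those with $\psi_j$ linear.

\subsection{Two Versions of the Mean Shift Algorithm}

For a probability vector $p$ on the sample, define
\begin{equation}\label{eq:U}
\mu_j(p,z)=\frac{\sum_ip_i\,w_j(r_j(z,Z_i))\,Z_{ij}}{\sum_ip_i\,w_j(r_j(z,Z_i))},\qquad
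U_j(p,z)=\begin{cases}\mu_j(p,z)&\text{if }\chi_j=1,\\ \mu_j(p,z)/\norm{\mu_j(p,z)}&\text{if }\chi_j=0.\end{cases}
\end{equation}
If a directional $\mu_j$ vanishes, we set $U_j(p,z)=z_j$. The algorithm uses the responsibilities $p_i(z)\propto e^{-\Phi(z,Z_i)}$. We write $\mu_j(z)=\mu_j(p(z),z)$ and $M_j(z)=U_j(p(z),z)$.

$\bullet$ {\bf Version A}: $z^{(t+1)}=M(z^{(t)})$, where $M=(M_1,\dots,M_m)$.

$\bullet$ {\bf Version B}: starting from $z=z^{(t)}$, replace $z_j$ by $M_j(z)$ for $j=1,\dots,m$ in turn. The result of these $m$ substeps is $z^{(t+1)}$.

Since $w_j(r_j)K(r)=-\partial_jK(r)$, these are the algorithms of \citet{ZC21a} when $m=2$. A run is \emph{regular} if, on each directional factor, the vectors $\mu_j$ that it normalizes are eventually bounded away from zero.

\section{Global Convergence of the Mean Shift Algorithm on $\cS$}

The factor $(\cS_j,k_j)$ is \emph{admissible} if
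\begin{equation}\label{eq:adm}
\psi_j(s)-\psi_j(r)\le w_j(r)\left\{s-r+\chi_j(\sqrt s-\sqrt r)^2\right\}\qquad\text{for all }r,s\ge0 .
\end{equation}
This is the definition given in the introduction. The extra term has a simple origin. A Euclidean update by a vector $u$ lowers the weighted mean squared distance to the sample by exactly $\norm u^2$, while no single distance changes by more than $\norm u$. This gain pays for $(\sqrt s-\sqrt r)^2$. On a sphere the gain is multiplied by $\norm{\mu_j}$, which can be arbitrarily small.

\begin{theorem}\label{thm:conv}
Consider the following two conditions.

$\bullet$ {\bf (Factor Condition)} Every factor is admissible.

$\bullet$ {\bf (Joint Condition)} For some $\theta\in[0,1)$ and all $r,s\in[0,\infty)^m$,
\[
K(s)\ge K(r)+\sum_j\partial_jK(r)\left\{s_j-r_j+\theta\chi_j(\sqrt{s_j}-\sqrt{r_j})^2\right\}.
\]
For Version A, assume one of them. For Version B, assume only that each factor, taken by itself, satisfies one of them. Fix arbitrary bandwidths.

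(a) For every sample and initial point, $\hf(z^{(t+1)})>\hf(z^{(t)})$ unless $z^{(t+1)}=z^{(t)}$.

(b) Along every regular run, $\norm{z^{(t+1)}-z^{(t)}}\to0$ and all limit points are stationary for $\hf$. If the profiles are real analytic on $[0,\infty)$, the run has finite length and converges.

(c) If a local maximum of $\hf$ is an isolated stationary point, every run started close enough to it is regular and converges to it.

(d) Let the profiles be real analytic and let $n\ge2D+1$. For almost every sample, every run is regular and satisfies $\norm{z^{(t)}-z^*}\le C\Upsilon^t$ for some stationary point $z^*$ and some $C$ and $\Upsilon\in(0,1)$ depending on the run. For almost every initial point, $z^*$ is a local mode with negative definite Hessian.
\end{theorem}

The proof is in Appendices~\ref{app:ascent} and~\ref{app:generic}.

\begin{remark}
With $\theta=0$, the Joint Condition is the Strong Condition of \citet{ZC21a}, and its one-factor form is their Weak Condition. Theorem~\ref{thm:conv} therefore covers all their kernels, including the Gaussian and von Mises kernels. Section~\ref{sec:family} gives admissible kernels that satisfy neither of their conditions. Regularity is implicit in their proof that the increments vanish, where $\norm{\mu_j}$ multiplies the squared increment.
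\end{remark}

\begin{remark}\label{rem:regular}
Regularity is vacuous when all factors are Euclidean. It also holds for every sample as soon as $\hf(z^{(0)})>k_j(2/h_j^2)$ for each directional factor; see Appendix~\ref{app:ascent}. For a run started at an observation, it is thus enough that $k_j(2/h_j^2)<1/n$ on these factors.
\end{remark}

\section{Necessity of the Kernel Condition}

\subsection{Exact Criteria for Ascent}

For given spaces and profiles, we call Version~A \emph{ascending} if $\hf(M(z))\ge\hf(z)$ for all samples, all bandwidths, and all $z$. A factor is \emph{light-tailed} if, as $r\to\infty$,
\[
\frac{\psi_j(r)}{\log r}\to\infty\quad\text{when }D_j\ge2,\qquad\qquad \frac{\psi_j(r)}{\sqrt r}\to\infty\quad\text{when }D_j=1 .
\]
In words, the kernel decays faster than every power of the distance, and in dimension one faster than every exponential.

\begin{theorem}\label{thm:exact}
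(a) If $m\ge2$ and all factors are light-tailed, Version A is ascending if and only if every factor is admissible.

(b) If $m\ge1$ and all factors are directional, Version A is ascending if and only if $K$ is convex.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The Strong Condition is thus the right one on products of spheres, whereas a Euclidean factor allows strictly more. Taking $r=0$ in \eqref{eq:adm} gives $k_j(s)\ge e^{-2w_j(0)s}$, so no kernel that decays faster than every Gaussian is admissible.

\subsection{Failure of Convergence}

An algorithm may converge without ascending, so nonconvergence needs its own argument. A \emph{trapping cycle} consists of $L\ge2$ disjoint compact sets $B_0,\dots,B_{L-1}\subset\cS$ with three properties: no directional $\mu_j$ vanishes on them; $M$ maps $B_t$ into the interior of $B_{t+1}$, with indices modulo $L$; and the interior of $B_0$ contains an observation. A run started in $B_0$ does not converge, and its increments stay bounded away from zero. By continuity and compactness, the same sets form a trapping cycle for all nearby samples.

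In part (b) below, a \emph{compactly supported profile} is a continuous function that vanishes on $[1,\infty)$ and is $C^1$ with negative derivative on $[0,1)$. The sums in \eqref{eq:U} then run over the observations with positive kernel value.

\begin{theorem}\label{thm:cycle}
(a) Suppose that $(\cS_1,k)$ is not admissible. Then for some $m$, some bandwidth, and some sample, Version A on $\cS_1^m$ with profile $k$ in each factor has a trapping cycle, and $\hf\circ M<\hf$ on $B_0$. For all large integers $\beta$, the same holds on the two-factor space $\cS_1\times\R^2$ with the profile $k^\beta$ and a Gaussian profile.

(b) On every two-factor space $\cS_1\times\cS_2$ and for every pair of compactly supported profiles, Version A has a trapping cycle for some bandwidths and an open set of samples. The same holds for some pair of real analytic, convex, strictly decreasing profiles.
\end{theorem}

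Together with Theorem~\ref{thm:conv}, this determines which analytic kernels can be used in any number of factors. Both results are proved in Appendix~\ref{app:cycle}.

\begin{corollary}\label{cor:equiv}
For a real analytic profile $k$ on $\cS_1$, the following are equivalent.

(i) The factor $(\cS_1,k)$ is admissible.

(ii) Version A is ascending on $\cS_1^m$ for every $m$.

(iii) For every $m$, all bandwidths, and every $n>2mD_1$, Version A on $\cS_1^m$ converges for almost every sample and almost every initial point.

(iv) Statement (iii) holds with linear convergence to a nondegenerate local mode.
\end{corollary}

\section{Examples}

\subsection{A Family with a Sharp Threshold}\label{sec:family}

Consider on a Euclidean factor the analytic, light-tailed profiles
\[
k(r)=\{(1+\gamma r)e^{-r}\}^\alpha,\qquad w(r)=\alpha\,\frac{1-\gamma+\gamma r}{1+\gamma r},\qquad 0\le\gamma<1,\quad\alpha>0 .
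\]
Such a profile is admissible exactly when $\gamma\le1/2$. For necessity, take $r=0$ and $s\to\infty$ in \eqref{eq:adm}. For sufficiency, note that with $r=a^2$ and $s=b^2$, the Euclidean case of \eqref{eq:adm} says that
\begin{equation}\label{eq:E}
E(a,b):=\psi(a^2)-\psi(b^2)+2w(a^2)\,b(b-a)
\end{equation}
is nonnegative for $a,b\ge0$. Here $E(a,a)=0$ and
\[
\partial_bE(a,b)=2w(a^2)(b-a)\left\{1-\frac{\gamma^2b(a+b)}{(1+\gamma b^2)(1-\gamma+\gamma a^2)}\right\}.
\]
If $\gamma\le1/2$, the denominator is at least $\gamma^2(1+b^2+a^2b^2)\ge\gamma^2b(a+b)$, so $E\ge0$.

By Theorem~\ref{thm:exact}(a), Version~A with this profile and a Gaussian or von Mises second factor is ascending exactly when $\gamma\le1/2$. The Strong Condition holds only for $\gamma=0$, because $k$ is strictly log-concave otherwise. The profile is convex exactly when $\alpha\ge\gamma^2/(1-\gamma)^2$. Hence convexity is neither necessary nor sufficient. For $0<\gamma\le1/2$ and small $\alpha$, Theorem~\ref{thm:conv} goes beyond the convex-profile theory even for ordinary mean shift on $\R^D$.

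\subsection{A Cycle with Three Observations}

On $\R\times\R$, take the Epanechnikov profile $(1-r)_+$ in both factors, unit bandwidths, and the sample $(0,0)$, $(0.99,-0.8)$, $(-0.8,0.99)$. Version~A sends the origin to $(b,b)$ with
\[
b=\frac{0.36\cdot0.99-0.0199\cdot0.8}{1+0.36+0.0199}\approx0.247 .
\]
Since $b+0.8>1$, only the first observation has positive kernel value near $(b,b)$. The next step therefore returns to the origin.

\section{Conclusion and Future Work}

One inequality per factor decides whether the simultaneous mean shift algorithm with light-tailed kernels ascends. For analytic kernels, the same inequality decides whether it converges almost surely in any number of factors. Two questions remain. We have no exact ascent criterion for a fixed product that has a Euclidean factor and is not light-tailed. We also do not know which fixed pairs of inadmissible profiles admit cycles, since Theorem~\ref{thm:cycle}(a) uses many factors or a high power of the profile. Ridge estimation is not treated here; see \citet{Qiao26} for recent progress on the subspace constrained algorithm.

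\newpage
\appendix
\begin{center}{\Large\bf Supplement}\end{center}

The proofs are arranged as follows.
\begin{itemize}
\item {\bf Appendix~\ref{app:ascent}} bounds the gain of one step and proves Theorem~\ref{thm:conv}(a)--(c).
\item {\bf Appendix~\ref{app:generic}} treats generic samples and proves Theorem~\ref{thm:conv}(d).
\item {\bf Appendix~\ref{app:exact}} constructs descending steps and proves Theorem~\ref{thm:exact}.
\item {\bf Appendix~\ref{app:cycle}} closes a descending step into a cycle and proves Theorem~\ref{thm:cycle} and Corollary~\ref{cor:equiv}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:conv}(a)--(c)}\label{app:ascent}

Let $\cC\subset\cS$ be the product of the directional factors and of closed balls in the Euclidean factors, large enough to contain the sample and $z^{(0)}$ in its interior. It is compact and invariant under both versions. In this appendix and the next, a \emph{step} is an iteration of Version~A or a substep of Version~B.

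Set $\lambda_j(z)=1$ on a Euclidean factor and $\lambda_j(z)=\norm{\mu_j(z)}\le1$ on a directional one. Let $\bar w_j(z)=\sum_ip_i(z)w_j(r_j(z,Z_i))$. Both $\hf$ and $\bar w_j$ lie between positive constants on $\cC$. With $\mathcal P_j$ the projection onto $T_{z_j}\cS_j$, the $j$th block of the gradient is
\[
\grad_j\hf(z)=2h_j^{-2}\,\hf(z)\,\bar w_j(z)\,\mathcal P_j\big(\mu_j(z)-z_j\big).
\]
On a sphere, $\mu_j=\lambda_jM_j$ and $\mathcal P_jz_j=0$. In both cases, therefore,
\begin{equation}\label{eq:grad}
\norm{\grad_j\hf(z)}\le C\lambda_j(z)\norm{M_j(z)-z_j}\qquad(z\in\cC).
\end{equation}

The first lemma shows that admissibility supplies its own margin, so that the boundary case needs no extra assumption.

\begin{lemma}\label{lem:E}
Let a Euclidean factor be admissible, and let $E$ be as in \eqref{eq:E}. Then $E(a,b)>0$ whenever $0\le b<a$. If the profile is $C^3$, then for each $R$ there are $c,v_0>0$ such that $E(a,b)\ge c(b-a)^2$ for $a,b\in[0,R]$ with $|b-a|\le v_0$.
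\end{lemma}

\begin{proof}
Put $q(a)=w(a^2)/a$ for $a>0$. Since
\[
0\le E(a,b)+E(b,a)=2ab(b-a)\{q(a)-q(b)\},
\]
the function $q$ is nonincreasing. We have $\psi(b^2)-\psi(a^2)=2\int_a^bt^2q(t)\,dt$ and $3ab(b-a)=b^3-a^3-(b-a)^3$. Hence, for $a>0$,
\begin{equation}\label{eq:Eint}
E(a,b)=2\int_a^bt^2\{q(a)-q(t)\}\,dt-\tfrac23\,q(a)(b-a)^3 .
\end{equation}
For $b<a$, the first term is nonnegative and the second is positive.

Now let the profile be $C^3$, so that $q$ is $C^2$ on $(0,\infty)$. Suppose $q'(a)=0$. Since $q'\le0$, also $q''(a)=0$. The integral in \eqref{eq:Eint} is then $o(|b-a|^3)$, and $E(a,b)<0$ for $b$ slightly larger than $a$, a contradiction. Thus $q'<0$. It follows that
\[
\partial_b^2E(a,b)\big|_{b=a}=2w(a^2)-4a^2w'(a^2)
\]
is positive, because it equals $-2a^2q'(a)$ for $a>0$ and $2w(0)$ for $a=0$. As $E$ and $\partial_bE$ vanish on the diagonal, the last claim follows from Taylor's theorem and compactness.
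\end{proof}

\begin{lemma}\label{lem:gain}
Under the assumptions of Theorem~\ref{thm:conv}, there is a nondecreasing function $\rho$, with $\rho(0)=0$ and $\rho>0$ on $(0,\infty)$, such that every step from $z\in\cC$ to $z'$ satisfies
\[
\hf(z')-\hf(z)\ge\sum_j\lambda_j(z)\,\rho(\norm{z_j'-z_j}).
\]
If the profiles are $C^3$, one can take $\rho(t)=ct^2$.
\end{lemma}

\begin{proof}
Write $p_i=p_i(z)$. For an updated factor $j$, put $u_j=z_j'-z_j$ and
\[
a_{ij}=\frac{\norm{z_j-Z_{ij}}}{h_j},\quad b_{ij}=\frac{\norm{z'_j-Z_{ij}}}{h_j},\quad v_j=\frac{\norm{u_j}}{h_j},\quad\omega_{ij}=p_iw_j(a_{ij}^2).
\]
Then
\begin{equation}\label{eq:surplus}
\sum_i\omega_{ij}(a_{ij}^2-b_{ij}^2)=\bar w_j\lambda_jv_j^2,\qquad|b_{ij}-a_{ij}|\le v_j .
\end{equation}
On a Euclidean factor, the identity holds because $z_j'$ is the weighted mean. On a sphere, its left side is $2\bar w_ju_j^\top\mu_j/h_j^2$, and we use $\mu_j=\lambda_jz_j'$ and $2u_j^\top z_j'=\norm{u_j}^2$.

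Under the Joint Condition for the updated factors, \eqref{eq:surplus} gives
\[
\frac{\hf(z')}{\hf(z)}-1\ge\sum_{j,i}\omega_{ij}\{a_{ij}^2-b_{ij}^2-\theta\chi_j(b_{ij}-a_{ij})^2\}\ge(1-\theta)\sum_j\bar w_j\lambda_jv_j^2,
\]
as required.

Suppose instead that the updated factors are admissible. From $e^x\ge1+x$,
\[
\frac{\hf(z')}{\hf(z)}-1\ge\sum_j\Gamma_j,\qquad\Gamma_j=\sum_ip_i\{\psi_j(a_{ij}^2)-\psi_j(b_{ij}^2)\}.
\]
On a directional factor, \eqref{eq:adm} and \eqref{eq:surplus} give $\Gamma_j\ge\bar w_j\lambda_jv_j^2$. On a Euclidean factor, \eqref{eq:surplus} gives
\begin{equation}\label{eq:Gamma}
\Gamma_j=\sum_ip_iE(a_{ij},b_{ij})+\sum_i\omega_{ij}\{v_j^2-(b_{ij}-a_{ij})^2\},
\end{equation}
a sum of nonnegative terms. If $v_j>0$, then \eqref{eq:surplus} forces $b_{ij}<a_{ij}$ for some $i$, so $\Gamma_j>0$ by Lemma~\ref{lem:E}. Both $\Gamma_j$ and $v_j$ are continuous in $z\in\cC$. Hence $\Gamma_j$ is bounded away from zero on $\{v_j\ge v\}$ for each $v>0$, which yields $\rho$.

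For $C^3$ profiles, Lemma~\ref{lem:E} and \eqref{eq:Gamma} give $\Gamma_j\ge cv_j^2$ when $v_j\le v_0$. When $v_j\ge v_0$, the same bound holds with a smaller $c$, since $v_j$ is bounded on $\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(a)--(c)]
(a) A component can move only if $\lambda_j>0$, so Lemma~\ref{lem:gain} applies.

(b) The bounded values $\hf(z^{(t)})$ increase to a limit $f^*$, so the gains tend to zero. Along a regular run, Lemma~\ref{lem:gain} shows that all steps tend to zero. By \eqref{eq:grad} and the uniform continuity of $\grad\hf$ on $\cC$, all limit points are stationary.

Let the profiles be analytic. Put $e_t=f^*-\hf(z^{(t)})$ and $d_t=\norm{z^{(t+1)}-z^{(t)}}$. The gradient is Lipschitz on $\cC$, so for both versions and all large $t$,
\begin{equation}\label{eq:two}
e_t-e_{t+1}\ge cd_t^2,\qquad\norm{\grad\hf(z^{(t)})}\le Cd_t .
\end{equation}
We conclude as in \citet{AMA05}. The inequality of \citet{Loj65} states that near any point $y$, an analytic function satisfies $|\hf-\hf(y)|^\vartheta\le C\norm{\grad\hf}$ for some $\vartheta\in(0,1)$. Cover the compact set of limit points by finitely many such neighborhoods and take the largest exponent. Then $e_t^\vartheta\le Cd_t$ for all large $t$. If some $e_t$ is zero, the run is eventually constant by (a). Otherwise
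\[
e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)\,e_t^{-\vartheta}(e_t-e_{t+1})\ge cd_t,
\]
and $\sum_td_t<\infty$.

(c) Each of our assumptions makes $k_j$ convex on a directional factor. Hence, if $y$ and $z$ differ only in such a factor,
\begin{equation}\label{eq:tangent}
\hf(y)-\hf(z)\ge2h_j^{-2}\hf(z)\,\bar w_j(z)\,\mu_j(z)^\top(y_j-z_j).
\end{equation}
Let $z^*$ be a local maximum and an isolated stationary point. It is then a strict local maximum. On a directional factor, stationarity gives $\mu_j(z^*)=\tau z_j^*$. If $\tau\le0$, the right side of \eqref{eq:tangent} at $z=z^*$ is nonnegative for all $y_j$, contradicting strictness. So $\tau>0$, and every step is continuous near $z^*$ and fixes $z^*$.

Take a closed ball $B$ about $z^*$ on which no directional $\mu_j$ vanishes, and in which $z^*$ is the only stationary point and the only maximizer. The neighborhoods $B^\delta=\{z\in B:\hf(z)\ge\hf(z^*)-\delta\}$ shrink to $z^*$ as $\delta\downarrow0$. For small $\delta$, every step maps $B^\delta$ into $B$, and hence into $B^\delta$ by Lemma~\ref{lem:gain}. A run started there is regular, and by (b) its only limit point is $z^*$.
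\end{proof}

To verify Remark~\ref{rem:regular}, suppose that $\mu_j(z)=0$ on a directional factor. With $r=r_j(z,Z_i)$, convexity gives
\[
k_j(2/h_j^2)\ge k_j(r)+2h_j^{-2}k_j'(r)\,z_j^\top Z_{ij}.
\]
Multiply by $\prod_{l\ne j}k_l(r_l(z,Z_i))\le1$ and average over $i$. The last term averages to zero, so $\hf(z)\le k_j(2/h_j^2)$. Under the hypothesis of the remark, $\mu_j$ therefore has no zero on the compact set $\{z\in\cC:\hf(z)\ge\hf(z^{(0)})\}$, which contains the whole run.

\section{Proof of Theorem~\ref{thm:conv}(d)}\label{app:generic}

Throughout this appendix, the profiles are analytic and $n\ge2D+1$. We begin with a form of the dimension count in \citet{Sontag02}.

\begin{lemma}\label{lem:witness}
Let $\Theta$ be a second countable analytic manifold of dimension less than $n$. Let $g:\Theta\times\cS\to\R$ be analytic, with $g(\vartheta,\cdot)\not\equiv0$ for each $\vartheta$. Then for almost every sample, no $\vartheta$ satisfies $g(\vartheta,Z_i)=0$ for all $i$.
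\end{lemma}

\begin{proof}
Work in countably many charts. Since $\cS$ is connected, every zero $Z_i$ of $g(\vartheta,\cdot)$ has finite order. So for some multi-index $\alpha_i$, the function $\partial_Z^{\alpha_i}g$ vanishes at $(\vartheta,Z_i)$ while its $Z$-gradient does not. For each of the countably many choices of $(\alpha_1,\dots,\alpha_n)$, these conditions define a submanifold of $\Theta\times\cS^n$ of codimension $n$. Its dimension is less than $nD$, so its projection to $\cS^n$ is null.
\end{proof}

\begin{lemma}\label{lem:morse}
For almost every sample, $\hf$ has finitely many stationary points, all of them are nondegenerate, and no directional $\mu_j$ vanishes at any of them.
\end{lemma}

\begin{proof}
Let $V(z,Z)$ be the ambient vector with blocks
\[
V_l(z,Z)=2h_l^{-2}w_l(r_l(z,Z))\,e^{-\Phi(z,Z)}(Z_l-\chi_lz_l).
\]
Let $\mathcal E_z$ be either $T_z\cS$ or, for a fixed directional factor $j$, the sum of $T_z\cS$ and the normal line $\R z_j$ in block $j$. Let $F(z;Z_1,\dots,Z_n)$ be the orthogonal projection of $n^{-1}\sum_iV(z,Z_i)$ onto $\mathcal E_z$. In the first case $F=\grad\hf$. In the second, the zeros of $F$ are the stationary points with $\mu_j(z)=0$.

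The derivative of $F$ with respect to the sample fails to be onto only if, for some unit $\xi\in\mathcal E_z$, every $Z_i$ is a critical point of $\xi^\top V(z,\cdot)$. This function takes both signs. Indeed, we can choose $Z$ so that all the numbers $\xi_l^\top(Z_l-\chi_lz_l)$ with $\xi_l\ne0$ have the same prescribed sign. Hence $g((z,\xi),Z)=\norm{\grad_Z\,\xi^\top V(z,Z)}^2$ is not identically zero in $Z$. The pairs $(z,\xi)$ form a manifold of dimension at most $2D$. By Lemma~\ref{lem:witness}, for almost every sample the derivative is onto at every $z$.

On the open subset of $\cS\times\cS^n$ where the derivative is onto, the zeros of $F$ form a submanifold. Its dimension is $nD$ in the first case and $nD-1$ in the second. Project it to $\cS^n$. In the second case the image is null. In the first, almost every sample is a regular value by Sard's theorem, which means that all zeros of $\grad\hf$ are nondegenerate. They are then isolated. Their Euclidean components lie in the convex hull of the data, so there are finitely many.
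\end{proof}

\begin{lemma}\label{lem:null}
For almost every sample, the preimage of a null set under any step is null.
\end{lemma}

\begin{proof}
Let $\widetilde M(z)$ be the step before normalization, with blocks $\mu_j(z)$ in the updated factors and $z_j$ in the others. Let $e_1,\dots,e_D$ be an orthonormal basis of $T_z\cS$. Let $\Delta$ be the Gram determinant of the vectors $d\widetilde M_z(e_\alpha)$ together with the directional blocks of $\widetilde M(z)$, each padded with zeros. It does not depend on the basis and is analytic on $\cS\times\cS^n$. It is nonzero exactly when no directional block vanishes and the step has an invertible differential at $z$.

It suffices to show that $\Delta\not\equiv0$. Its zero set is then null, and by Fubini's theorem, for almost every sample the step is a local diffeomorphism off a closed null set.

Fix $z$ and choose each $e_\alpha$ tangent to a single factor. For small $a>0$, take the $2D$ observations $Z_\alpha^\pm=\Exp_z(\pm ae_\alpha)$, and put the remaining ones at $z$. By symmetry, $\mu_j(z)$ equals $z_j$ on a Euclidean factor and is a positive multiple of $z_j$ on a sphere. Let $e_\alpha$ belong to factor $j$, and put $b=a$ or $b=\sin a$ in these two cases. Only $Z_\alpha^+$ and $Z_\alpha^-$ contribute to $e_\alpha^\top(\mu_j(y)-z_j)$. This quantity is therefore a positive analytic function of $y$ times $k_j'(r^-)-k_j'(r^+)$, where
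\[
r^\pm=r_j(y,Z_\alpha^\pm),\qquad r^--r^+=4bh_j^{-2}\,e_\alpha^\top(y_j-z_j).
\]
So the differential of the step at $z$ is diagonal in the basis $(e_\alpha)$. Its entries are positive multiples of $k_j''(r_j(z,Z_\alpha^+))$ in the updated factors and are $1$ elsewhere. A positive, strictly decreasing function on $[0,\infty)$ is not affine, so the zeros of $k_j''$ are isolated. All entries are thus nonzero for small $a>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(d)]
Fix a sample as in Lemmas~\ref{lem:morse} and~\ref{lem:null} whose components span the ambient space of each directional factor. Almost every sample qualifies.

\emph{Every run is regular.} For Version~A, \eqref{eq:grad}, Lemma~\ref{lem:gain}, and $\lambda_j\le1$ bound $\norm{\grad\hf(z^{(t)})}^2$ by a constant times the gain, which tends to zero. All limit points are therefore stationary, and no directional $\mu_j$ vanishes there.

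For Version~B, the Euclidean substeps tend to zero by Lemma~\ref{lem:gain}. By \eqref{eq:surplus}, the gain of a directional substep is at least
\[
c\sum_i\left\{k_j(b_{ij}^2)-k_j(a_{ij}^2)-k_j'(a_{ij}^2)(b_{ij}^2-a_{ij}^2)\right\}.
\]
Here $k_j$ is convex, analytic, and not affine, hence strictly convex. So $a_{ij}^2-b_{ij}^2=2u_j^\top Z_{ij}/h_j^2\to0$ for every $i$, and $u_j\to0$ by the spanning property. By \eqref{eq:grad}, all limit points of the iterates and of the intermediate points are stationary. Regularity follows as before.

\emph{Linear rate.} By (b), the run converges to a stationary point $z^*$. Nondegeneracy and \eqref{eq:two} give, for large $t$,
\[
e_t\le C\norm{z^{(t)}-z^*}^2\le C'\norm{\grad\hf(z^{(t)})}^2\le C''(e_t-e_{t+1}).
\]
Thus $e_t$ decays geometrically, and so does $\norm{z^{(t)}-z^*}$.

\emph{The limit is a mode.} Let $G$ be one full iteration. Suppose that some run converges to a point $z^*$ whose Hessian $H$ is not negative definite. Every step is analytic near $z^*$ and, by continuity, fixes it. The argument for \eqref{eq:two} gives $\hf(G(z))-\hf(z)\ge c\norm{\grad\hf(z)}^2$ for all $z$ near $z^*$. In normal coordinates at $z^*$, let $J=dG_{z^*}$ and $Q(v)=v^\top Hv$. Comparing second-order terms and using that $H$ is invertible, we obtain
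\[
Q(Jv)-Q(v)\ge c\norm{Hv}^2\ge c'Q(v).
\]
Some $v$ has $Q(v)>0$, and then $Q(J^tv)\ge(1+c')^tQ(v)$. So $J$ has an eigenvalue of modulus greater than one.

Split $\R^D=X^u\oplus X^{cs}$ according to the eigenvalues of modulus greater than one and at most one. Choose norms and numbers $1<\alpha'<\alpha$ with $|Jv|\ge\alpha|v|$ on $X^u$ and $|Jv|\le\alpha'|v|$ on $X^{cs}$, and give $\R^D$ the maximum of the two norms. On a small closed ball $B$ about $z^*$, the map $G-J$ is $\varepsilon$-Lipschitz with $\alpha-\varepsilon>\alpha'+\varepsilon$. If the difference $v$ of two points of $B$ satisfies $|v^u|\ge|v^{cs}|$, then so does the difference of their images, and its norm is at least $(\alpha-\varepsilon)|v|$.

Consequently, the closed set $W$ of points whose whole orbit stays in $B$ meets each translate of $X^u$ at most once. It is null by Fubini's theorem. The initial points attracted to $z^*$ lie in $\bigcup_{t\ge0}G^{-t}(W)$, which is null by Lemma~\ref{lem:null}. There are only finitely many such $z^*$.
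\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We use three devices here and in Appendix~\ref{app:cycle}.

$\bullet$ {\bf Weights}. We allow $\hf=\sum_ic_ie^{-\Phi(\cdot,Z_i)}$ with $c_i>0$, and accordingly $p_i(z)\propto c_ie^{-\Phi(z,Z_i)}$. A strict decrease at a point where no directional $\mu_j$ vanishes survives small changes of the $c_i$, and so does a trapping cycle. We may therefore pass to rational weights, which describe an ordinary sample with repetitions.

$\bullet$ {\bf Moves}. A \emph{move} consists of a positive probability vector $p$, points $Z_i$, and points $z$ and $z'=U(p,z)$, such that no directional $\mu_j(p,z)$ vanishes. Its \emph{losses} are $\ell_i=\Phi(z',Z_i)-\Phi(z,Z_i)$, and its \emph{mean loss} is $\bar\ell=\sum_ip_i\ell_i$. With the weights $c_i=p_ie^{\Phi(z,Z_i)}$,
\begin{equation}\label{eq:realize}
M(z)=z',\qquad\hf(z')/\hf(z)=\sum_ip_ie^{-\ell_i}.
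\end{equation}
Since $U_j(p,z)$ involves only the $j$th factor, moves with the same $p$ on different spaces combine into a move on the product, and their losses add.

$\bullet$ {\bf Flattening}. Let $o$ be a point of $\Omega_d$ or $\R^d$, and identify its tangent space with $\R^d$. Put $\iota_\tau(y)=\Exp_o(\tau y)=o+\tau y+O(\tau^2)$. As $\tau\to0$, uniformly on bounded sets, $\norm{\iota_\tau(y)-\iota_\tau(y')}/\tau\to\norm{y-y'}$. Also, a convex combination $\sum_i\omega_i\iota_\tau(Y_i)$, normalized in the directional case, equals $\iota_\tau(\sum_i\omega_iY_i+o(1))$. With bandwidth $\tau$, the updates and losses on $\Omega_d$ thus converge in the chart $\iota_\tau$ to those on $\R^d$ with bandwidth one.

\begin{lemma}\label{lem:sphere}
Let all factors be directional. Let $F:[0,\infty)^m\to\R$ be $C^1$ and not convex, with all $\partial_jF<0$. Then there are a common bandwidth $h$, points $z,z',Z_i\in\cS$, and weights $c_i>0$ such that each vector
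\[
R_j=-\sum_ic_i\,\partial_jF(r(z,Z_i))\,Z_{ij}
\]
is a positive multiple of $z_j'$, and $\sum_ic_iF(r(z',Z_i))<\sum_ic_iF(r(z,Z_i))$.
\end{lemma}

\begin{proof}
Choose $r,s$ with $\delta:=F(r)-F(s)+\nabla F(r)^\top(s-r)>0$. By continuity we may assume $r_j\ne s_j$ for all $j$. For small $h$, choose $Z_j^*,z_j,z_j'$ on one great circle of each factor so that $r(z,Z^*)=r$ and $r(z',Z^*)=s$. All points below lie on these circles. Let $u_j=z_j'-z_j\ne0$, and let $\nu_j$ be a point of the $j$th circle orthogonal to $u_j$. Define
\begin{gather*}
W_j(Z)=-\partial_jF(r(z,Z)),\qquad\ell(Z)=F(r(z,Z))-F(r(z',Z)),\\
\pi_j(Z)=W_j(Z)\{r_j(z',Z)-r_j(z,Z)\}=-2h^{-2}W_j(Z)\,u_j^\top Z_j .
\end{gather*}
Then $\ell(Z^*)-\sum_j\pi_j(Z^*)=\delta$.

Give $Z^*$ weight one. For each $j$, obtain $Z^{[j]}$ from $(\nu_1,\dots,\nu_m)$ by moving the $j$th component slightly, so that $\pi_j(Z^{[j]})$ and $\pi_j(Z^*)$ have opposite signs. Give it weight $-\pi_j(Z^*)/\pi_j(Z^{[j]})$. As the displacement shrinks, $\ell(Z^{[j]})/\pi_j(Z^{[j]})\to1$ because $F$ is $C^1$. The weighted sum of $\ell$ thus tends to $\delta$, and we fix displacements for which it is positive. The weighted sum of each $\pi_j$ is zero, so at this stage $R_j=t_j\nu_j$ for some $t\in\R^m$.

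The $2^m$ points $(\pm\nu_1,\dots,\pm\nu_m)$ have $\ell=0$. Their contributions to $t$ per unit weight are the vectors $(\pm W_1,\dots,\pm W_m)$, one in each open orthant. No nonzero linear functional is nonpositive on all these vectors, so they generate $\R^m$ as a convex cone. Adding some of these points with suitable weights, we make all $R_j$ zero. Finally, we add the point $z'$ with a weight small enough to keep the weighted sum of $\ell$ positive.
\end{proof}

\begin{lemma}\label{lem:meanloss}
An inadmissible factor has, for some bandwidth, a move with $\bar\ell>0$.
\end{lemma}

\begin{proof}
For a directional factor, apply Lemma~\ref{lem:sphere} with $m=1$ and $F=-\psi$, and take $p_i\propto c_i$.

For a Euclidean factor, take $h=1$, work on a coordinate axis, and put $\phi(a)=\psi(a^2)$. Suppose that no move has positive mean loss. Fix $u>0$ and define
\[
\ell(X)=\phi(u-X)-\phi(X),\qquad\pi(X)=2w(X^2)\,u(u-X).
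\]
For $X<u<X'$, the probabilities proportional to $(-\pi(X'),\pi(X))$ on $(X,X')$ define a move from $0$ to $u$. Its mean loss is nonpositive, which means $\ell(X)/\pi(X)\le\ell(X')/\pi(X')$. Hence there is a real number $\Lambda$ with $\ell(X)\le\Lambda\pi(X)$ for all $X\ne u$.

We claim that $\Lambda=1$. Taking $X=-a$ and $X=a$ with $a>u$ gives
\[
\phi(a+u)-\phi(a)\le\Lambda u\phi'(a)\Big(1+\frac ua\Big),\qquad\phi(a)-\phi(a-u)\ge\Lambda u\phi'(a)\Big(1-\frac ua\Big).
\]
The first inequality shows that $\Lambda>0$. Integrate both over $a\in[A,B]$ with $A>u$. Since $\phi$ is nonnegative and increasing on $[0,\infty)$, we get
\[
\phi(B)-\phi(A+u)\le\Lambda\Big(1+\frac uA\Big)\phi(B),\qquad\phi(B)\ge\Lambda\Big(1-\frac uA\Big)\{\phi(B)-\phi(A)\}.
\]
Let $B\to\infty$, so that $\phi(B)\to\infty$, and then let $A\to\infty$. This proves the claim.

The inequality $\ell\le\pi$ at $X=-a\le0$ and at $X=a>u$ reads $E(a,a+u)\ge0$ and $E(a,a-u)\ge0$. As $u$ is arbitrary and $E$ is continuous, $E\ge0$ everywhere. So the factor is admissible.
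\end{proof}

A positive mean loss does not yet make the ratio in \eqref{eq:realize} less than one. A light-tailed second factor can spread the loss over all observations at negligible cost.

\begin{lemma}\label{lem:spread}
If $(\cS_1,k_1)$ is inadmissible and $(\cS_2,k_2)$ is light-tailed, then for some bandwidths there is a move on $\cS_1\times\cS_2$ all of whose losses are positive. If $\cS_2$ is Euclidean, one can take $h_2=1$.
\end{lemma}

\begin{proof}
Take the move of Lemma~\ref{lem:meanloss} on $\cS_1$ and put $\xi_i=\bar\ell-\ell_i$, so that $\sum_ip_i\xi_i=0$. We look for a move on $\cS_2$ with losses at least $\xi_i-o(1)$. The combined losses are then at least $\bar\ell-o(1)>0$. If $\xi=0$, we put all points of $\cS_2$ at one place, so assume $\xi\ne0$. By flattening, we may assume that $\cS_2$ is Euclidean and $h_2=1$. The move starts at the origin.

$\bullet$ {\bf Case 1: $D_2\ge2$}. For $A>0$, the function $\psi_2(r)-A\log r$ tends to infinity at both ends of $(0,\infty)$. Let $r$ be a minimizer, so that $\psi_2(s)-\psi_2(r)\ge A\log(s/r)$ for all $s>0$. Put $\eta=A^{-3/4}$ and $x_i=\eta-\xi_i/(2A\eta)$. For large $A$ we have $|x_i|<1$. Split each index $i$ into two of probability $p_i/2$, which does not affect the move on $\cS_1$, and let
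\[
Y_i^\pm=\sqrt r\,\Big(x_i,\pm\sqrt{1-x_i^2},0,\dots,0\Big).
\]
All these points are equally far from the origin, so the update is their mean $(\sqrt r\,\eta,0,\dots,0)$. Its squared distance to $Y_i^\pm$ is $r(1-\eta^2+\xi_i/A)$. The loss is therefore at least $A\log(1-\eta^2+\xi_i/A)$, which tends to $\xi_i$ as $A\to\infty$.

$\bullet$ {\bf Case 2: $D_2=1$}. The function $\phi(Y)=\psi_2(Y^2)$ grows superlinearly. For $v>0$, let $Y_i$ minimize $\phi(Y)+\xi_iY/v$ over $\R$. Then
\[
\phi(Y_i-v)-\phi(Y_i)\ge\xi_i,\qquad2w_2(Y_i^2)Y_i=-\xi_i/v .
\]
Put $\pi_i=2vw_2(Y_i^2)(v-Y_i)=\xi_i+2v^2w_2(Y_i^2)$, and let $v\to0$. If $\xi_i=0$, then $Y_i=0$. Otherwise $|Y_i|\to\infty$ and $2v^2w_2(Y_i^2)=v|\xi_i|/|Y_i|$. In both cases $\pi_i\to\xi_i$.

Thus $\sum_ip_i\pi_i$ is positive and tends to zero. Adding mass $o(1)$ to an index with $\xi_i<0$ and renormalizing, we obtain $p'\to p$ with $\sum_ip_i'\pi_i=0$. Under $p'$, the origin moves to $v$, with losses at least $\xi_i$. By continuity, the losses on $\cS_1$ under $p'$ are $\ell_i+o(1)$.
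\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Sufficiency in both parts is Theorem~\ref{thm:conv}(a). For necessity in (a), apply Lemma~\ref{lem:spread} to an inadmissible factor and any other factor. In each remaining factor, put all points at one place. Then \eqref{eq:realize} gives $\hf(M(z))<\hf(z)$. For necessity in (b), apply Lemma~\ref{lem:sphere} with $F=K$. The resulting weighted sample has $M(z)=z'$ and $\hf(z')<\hf(z)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:cycle} and Corollary~\ref{cor:equiv}}\label{app:cycle}

For part (a), we follow one losing move by many short steps back to its starting point. A step of length $\delta$ raises the log-density by an amount of order $\delta^2$, so the whole return raises it by less than the move has lost.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(a)]
By a \emph{Gaussian line} we mean the factor $\R$ with $\psi(r)=r$ and bandwidth one.

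\emph{Step 1: a return path.} Lemma~\ref{lem:spread} gives a move from $z$ to $z'$ on the product of $\cS_1$ and a Gaussian line, with $\ell:=\min_i\ell_i>0$. Let $h$ be its bandwidth on $\cS_1$, and let $\sigma:[0,1]\to\cS_1\times\R$ be a minimizing geodesic from $z'$ to $z$. The function
\[
t\mapsto\Phi(\sigma(t),Z_i)-\Phi(z,Z_i)-(1-t)\ell_i
\]
is Lipschitz and vanishes at $0$ and $1$. Hence it is at least $-Ct(1-t)$.

Append a second Gaussian line, on which all observations are at $0$ and the move goes from $\eta=\sqrt\ell/2$ to $0$. Denote the combined move on $\cS_1\times\R^2$ by $P_0\mapsto P_1=U(p,P_0)$. Let $\zeta(t)=\eta t+At(1-t)$ with $A>0$. Then $\zeta(t)^2-\eta^2\ge(1-t)(2\eta At^2-2\eta^2)$. For large $A$, the arc $P(t)=(\sigma(t),\zeta(t))$ from $P_1$ to $P_0$ therefore satisfies
\begin{equation}\label{eq:path}
\Phi(P(t),Z_i)-\Phi(P_0,Z_i)\ge(1-t)\Big(\frac\ell2-Ct+2\eta At^2\Big)\ge\frac\ell4(1-t)
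\end{equation}
for all $i$ and $t$. The arc is smooth and injective with nonzero velocity, because $\sigma$ is.

\emph{Step 2: discretization.} Measure length in the metric $\sum_jw_j(0)\norm{dz_j}^2/h_j^2$. Cut the arc into $L-1$ pieces of equal length $\delta$, with successive endpoints $P_1,\dots,P_L=P_0$. On bounded intervals $\psi_j(r)\ge cr$, and chords of the arc are comparable to arc lengths. Together with \eqref{eq:path}, this gives a constant $c_0>0$, independent of $L$, such that for indices in $\{1,\dots,L\}$,
\[
\Phi(P_t,P_{t+d})\ge c_0\delta^2d^2,\qquad\Phi(P_t,Z_i)-\Phi(P_0,Z_i)\ge c_0\delta(L-t).
\]
For bounded $d$ we also have $\Phi(P_t,P_{t+d})=\delta^2(d^2+o(1))$ as $L\to\infty$, uniformly in $t$.

Put $\kappa_l=-\delta^2\{2(L-l)+1\}$ and define the \emph{scores}
\[
g_i(y)=\Phi(P_0,Z_i)-\Phi(y,Z_i),\qquad G_l(y)=\kappa_l-\Phi(y,P_l)\quad(2\le l\le L).
\]
We claim that for large $L$:
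\begin{itemize}
\item[(S1)] at $P_0$, all $g_i$ are zero and all $G_l$ are negative;
\item[(S2)] at $P_t$ with $1\le t\le L-1$, the score $G_{t+1}$ is negative and strictly larger than every other score.
\end{itemize}
Property (S1) and the negativity in (S2) follow from $\kappa_l<0$. For the rest, write
\[
G_{t+d}(P_t)-\kappa_t=2d\delta^2-\Phi(P_t,P_{t+d}).
\]
This is nonpositive if $d\le0$ or $d\ge2/c_0$, and it equals $\delta^2(2d-d^2+o(1))$ for bounded $d$. So it is $\delta^2(1+o(1))$ for $d=1$ and at most $o(\delta^2)$ for every other $d$. Moreover, when $\delta<c_0/3$,
\[
g_i(P_t)\le-c_0\delta(L-t)<-3\delta^2(L-t)\le\kappa_t .
\]
This proves (S2). We now fix $L$.

\emph{Step 3: removing the Gaussian lines.} Replace each Gaussian line by $N$ copies of $(\cS_1,k)$ with bandwidth $h$. Send $y\in\R$ to the point whose $N$ components all equal $\iota_\tau(ye)$, where $e$ is a fixed unit vector and $\tau=h/\sqrt{Nw(0)}$. Here $\psi$ and $w$ belong to $k$. As $N\to\infty$, uniformly on bounded sets,
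\[
N\psi\big(\norm{\iota_\tau(ye)-\iota_\tau(y'e)}^2/h^2\big)\to(y-y')^2,
\]
and the values of $w$ used in \eqref{eq:U} on these copies tend to the constant $w(0)$.

Transfer the points $Z_i$ and $P_2,\dots,P_L=P_0$ in this way. Redefine $P_1=U(p,P_0)$, and define the scores by the same formulas. By flattening, the value of every score at every $P_t$ converges to its former value. Hence (S1) and (S2) hold on $\cS_1^{2N+1}$ for large $N$. The points $P_0,\dots,P_{L-1}$ are distinct, because different scores are maximal at them.

\emph{Step 4: amplification.} Let $\cS'$ be the space of Step~2 or of Step~3. On $(\cS')^\beta$, take as observations the diagonal copies of the $Z_i$, with weights $p_ie^{\beta\Phi(P_0,Z_i)}$, and those of $P_2,\dots,P_L$, with weights $e^{\beta\kappa_l}$. At $y=(y^1,\dots,y^\beta)$,
\[
\hf(y)=\sum_ip_i\exp\Big\{\sum_{b=1}^\beta g_i(y^b)\Big\}+\sum_{l=2}^L\exp\Big\{\sum_{b=1}^\beta G_l(y^b)\Big\}.
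\]
Choose $\varepsilon>0$ so that the closed $\varepsilon$-balls about $P_0,\dots,P_{L-1}$ are disjoint and the strict inequalities of (S1) and (S2) hold throughout them. For $1\le t\le L-1$, let $B_t$ be the set of $y$ with $\max_b\norm{y^b-P_t}\le\varepsilon$. Define $B_0=B_L$ in the same way, with center $P_0$ and radius $\beta^{-2}$. The constants below do not depend on $\beta$.

On $B_t$ with $1\le t\le L-1$, property (S2) shows that the observation $P_{t+1}$ has responsibility $1-O(e^{-c\beta})$. The values of $w_j$ lie between fixed positive constants. So each of the $\beta$ components of $M(y)$ is within $O(e^{-c\beta})$ of $P_{t+1}$.

On $B_0$ we have $\sum_bg_i(y^b)=O(1/\beta)$, and the terms with $G_l$ are $O(e^{-c\beta})$. The responsibilities thus tend uniformly to $p_i$ for the $Z_i$ and to zero for the $P_l$. So each component of $M(y)$ tends uniformly to $U(p,P_0)=P_1$.

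In both cases the directional $\mu_j$ converge to nonzero vectors. For large $\beta$, the sets $B_t$ therefore form a trapping cycle. Also $\hf\to1$ on $B_0$ and $\hf\to0$ on $B_1$ uniformly, so $\hf\circ M<\hf$ on $B_0$.

Taking $\cS'=\cS_1^{2N+1}$ proves the first assertion. For the second, take $\cS'=\cS_1\times\R^2$ and restrict to the invariant diagonal $y^1=\dots=y^\beta$. There $M$ is Version~A for the profile $k^\beta$ on $\cS_1$ and the Gaussian profile $e^{-\beta r}$ on $\R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(b)]
First let both factors be Euclidean with unit bandwidths, and let $e$ denote the first coordinate vector of either factor. Take
\[
Z_0=(0,0),\qquad Z_1=(a_1e,-e/2),\qquad Z_2=(-e/2,a_2e),\qquad a_1,a_2\in(0,1),
\]
with weights that make the three responsibilities at the origin equal. Then $M(0)=(b_1e,b_2e)$, where
\[
b_j=\frac{a_jw_j(a_j^2)-w_j(1/4)/2}{w_j(0)+w_j(a_j^2)+w_j(1/4)} .
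\]
Since $\psi_j(r)\to\infty$ as $r\uparrow1$, the function $w_j$ is unbounded near $1$. We can therefore choose $a_j$ so that $1/2<b_j<1$.

On a small closed ball $B_1$ about $M(0)$, the observation $Z_1$ is at distance more than one in the second factor, and $Z_2$ is at distance more than one in the first. The observation $Z_0$ is at distance less than one in both. Hence $M\equiv0$ on $B_1$. A small closed ball $B_0$ about the origin is mapped into the interior of $B_1$, and the two balls form a trapping cycle.

If the balls are small, no $r_j(y,Z_i)$ equals $1$ for $y\in B_0\cup B_1$. Writing the weights of the update as $-c_i\partial_jK$, we see that $M$ depends continuously there on the sample and on the values of $k_j$ and $k_j'$. The cycle thus persists for nearby samples. By flattening, it also persists when either factor is replaced by a sphere with a small bandwidth.

Finally, start from $k_1=k_2=(1-r)_+$ and replace it by $\varepsilon\log(1+e^{(1-r)/\varepsilon})$, normalized at zero. This profile is analytic, convex, and strictly decreasing. As $\varepsilon\to0$, it converges to $(1-r)_+$ together with its derivative, locally uniformly off $r=1$. The cycle therefore persists for small $\varepsilon$.
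\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
By Theorem~\ref{thm:conv}, (i) implies (ii) and (iv), and clearly (iv) implies (iii). If (i) fails, Theorem~\ref{thm:cycle}(a) contradicts (ii). Repeating every observation equally often makes $n>2mD_1$ without changing $M$. The trapping cycle then persists on an open set of samples, and $B_0$ has positive volume, which contradicts (iii).
\end{proof}

\end{document}
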